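# Learning Weak Automata on Infinite Trees: Determinism Suffices, Canonical Forms Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine whether weak deterministic automata and weak game automata on infinite trees can be learned efficiently from membership and equivalence queries. Deterministic automata can: we learn a minimal $n$-state automaton in polynomial time with at most $n+1$ equivalence queries, where earlier work covered only tree languages derived from word languages. Weak game automata have a canonical minimal form, which is computable in polynomial time and whose states are the residuals of the language. Nevertheless, if one-way functions exist, they cannot be learned in polynomial time with any efficiently evaluable hypotheses. When the hypotheses are game automata, we prove an exponential lower bound without any assumption.

## 1 Introduction

In Angluin's model of learning [2], a learner identifies an unknown language by questioning a teacher. A membership query asks whether an object belongs to the language. An equivalence query submits a hypothesis, which the teacher either confirms or refutes with a counterexample.

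Efficient learners usually exploit a Myhill–Nerode theorem: the states of the minimal automaton are the residuals of the language, and queries tell residuals apart. On infinite words, weak deterministic Büchi automata (wDBAs) have such a theorem [16] and can be minimised efficiently [11]. Maler and Pnueli [12] showed that they are learnable in polynomial time. Alluwaym, Li, Schewe and Tang [1] recently reduced the cost to $n$ equivalence queries and essentially quadratically many membership queries. How far does this route from canonical forms to learning algorithms lead?

We study this question on infinite trees, which represent strategies and branching behaviour. The polynomial-time result known here is due to Angluin, Antonopoulos and Fisman [4]. It covers the *derived* languages, which consist of the trees all of whose paths lie in a given wDBA language. Such a language cannot even distinguish a left child from a right child.

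Two standard models on trees specialise to wDBAs on words. A weak *deterministic* automaton sends one state to each child and requires all of them to accept. A weak *game* automaton [6, 7] may also require, at some nodes, that only one of them accepts. We obtain the following results.

- Weak game automata have a Myhill–Nerode theorem, and minimisation and equivalence take polynomial time (Theorem 3).
- Weak deterministic automata are learnable in polynomial time with $n+1$ equivalence queries (Theorem 8). This class strictly contains the derived languages learned in [4].
- Learning weak game automata with game automata as hypotheses requires queries of total size $2^{\Omega(n)}$ (Theorem 10).
- If one-way functions exist, weak game automata are not learnable in polynomial time with any efficiently evaluable hypotheses (Theorem 12).

Thus a class of finite automata can have a small, efficiently computable canonical form built from residuals, and still be as hard to learn as Boolean circuits.

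The difference between the two models lies in what a counterexample reveals. If a deterministic automaton rejects a tree, one branch is responsible, and we show how to find such a branch by queries. In a game automaton, two players can move the play into a bottom component of the graph that presents the tree. There, the learner has no way to treat different copies of the automaton differently. We use this to hide an arbitrary circuit.

**Related work.** Our learner follows the design of [1]: it stores loops to mark components, resolves conflicts by alternating between two loops as in [12], and gains a state from every counterexample. Growing a word that recurs on a rejected branch is an idea of [4]. In a derived language, a single path can be tested by copying it to all branches. This is impossible for general deterministic automata, so we must also learn how to fill the rest of the tree and check that the filling is harmless.

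Game automata were introduced by Duparc, Facchini and Murlak [6]. Their analysis through residuals and traces is due to Facchini, Murlak and Skrzypczak [7]. Section 3 combines it with the arguments for words in [11, 16].

Angluin and Kharitonov [5] proved cryptographic hardness for nondeterministic word automata. That result does not apply here, because game automata on words are deterministic. On finite trees, an $n$-state game automaton has Hankel rank at most $n+1$, so it is learnable as a multiplicity tree automaton [13]. Our lower bounds therefore need both branching and infinity. The first uses an adversary in the style of [3]. The second uses the familiar conflict between learning and pseudorandom functions [8, 17], and a monotone encoding in the style of [10].

## 2 Preliminaries

We fix a constant arity $k\ge2$, write $[k]=\{1,\dots,k\}$, and let $\Sigma$ be a finite alphabet.

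**Trees.** A *tree* is a map $t:[k]^*\to\Sigma$. Words in $[k]^*$ are *positions* and words in $[k]^\omega$ are *branches*. The tree with root label $a$ and subtrees $t_1,\dots,t_k$ is written $a(t_1,\dots,t_k)$. We identify a language with its characteristic function.

A *regular* tree is the unfolding of a finite rooted graph in which each node has a label and $k$ ordered successors. All nodes are assumed reachable. The size of a graph is its number of nodes, and $t_x$ is its unfolding from node $x$. SCC stands for maximal strongly connected component.

**Contexts.** A *step* is an expression $a(t_1,\dots,\Box,\dots,t_k)$ with one hole and $k-1$ *side trees*. A *context* $C$ is a finite sequence of steps, each plugged into the hole of its predecessor. The empty context is $\Box$, and $C[t]$ is the result of plugging in $t$. An infinite sequence of steps defines a tree; an example is $D^\omega$ for a nonempty context $D$. The *residual* of $L$ by $C$ is the language $t\mapsto L(C[t])$.

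**Automata.** A *game automaton* is a tuple $\mathcal A=(Q,q_0,\delta,F)$ in which each transition $\delta(q,a)$ has the form
$$\bigwedge_{i\in I}(q_i,i)\qquad\text{or}\qquad\bigvee_{i\in I}(q_i,i),\qquad I\subseteq[k].$$
The empty conjunction is *true* and the empty disjunction is *false*. A single atom counts as a conjunction.

Acceptance is a game between Eve and Adam. In state $q$ at a position labelled $a$, an atom $(q_i,i)$ of $\delta(q,a)$ is chosen, by Adam in a conjunction and by Eve in a disjunction. The play continues in state $q_i$ at child $i$. A player who cannot move loses, and Eve wins an infinite play if it visits $F$ infinitely often. We write $[\![q]\!](t)=1$ if Eve wins from state $q$ at the root of $t$. The language of $\mathcal A$ is $[\![q_0]\!]$. Directly from the definition,
$$[\![q]\!](a(t_1,\dots,t_k))\ \text{ is the value of }\delta(q,a)\text{ under }(q_i,i)\mapsto[\![q_i]\!](t_i).\tag{1}$$

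The automaton is *weak* if every SCC of its state graph lies inside $F$ or outside $F$. It is *deterministic* if every transition is false or a conjunction with $I=[k]$, which we write as $\delta(q,a)=(q_1,\dots,q_k)$. A *parity* game automaton has a parity condition in place of $F$, and also satisfies (1).

**Learning.** Membership queries and counterexamples are graphs. This suffices because distinct regular tree languages differ on a regular tree [14]. A learner succeeds when an equivalence query is confirmed. It runs in *polynomial time* if its running time is at all times polynomial in $|\Sigma|$, the least number $n$ of states of an automaton for the target, and the size $\ell$ of the largest counterexample so far.

## 3 Canonical forms using residuals

Let $\mathcal A$ be a weak game automaton. We first let it read steps as if they were letters.

For a state $q$ and a step $c$ with root label $a$, substitute in $\delta(q,a)$ the truth values of the atoms that refer to side trees. The formula simplifies to true, to false, or to the atom $(q_i,i)$ of the hole. Accordingly, let $q\cdot c$ be $\top$, $\bot$ or $q_i$. The two new states are sinks, with $[\![\top]\!]=1$ and $[\![\bot]\!]=0$. With accepting set $F\cup\{\top\}$, this is a wDBA over the infinite alphabet of steps.

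By (1), $[\![q]\!](c[t])=[\![q\cdot c]\!](t)$. Now suppose that the run on an infinite sequence of steps never reaches a sink. Then a player who moves into a side tree loses, so the winner is decided by the play that follows the holes. This proves the following lemma.

**Lemma 1.** *We have $[\![q]\!](C[t])=[\![q\cdot C]\!](t)$ for every context $C$. The state $q$ accepts the tree $c_1c_2\cdots$ if and only if the above wDBA accepts the word $c_1c_2\cdots$ from $q$. If $\mathcal A$ is deterministic, $\top$ is unreachable.*

In a wDBA with at most $N$ states, the run on $x^\omega$ is on its final cycle after $N$ copies of $x$. Moreover, no run returns to an SCC that it has left. This gives a standard fact.

**Lemma 2.** *In a wDBA with at most $N$ states, $q\cdot x^N$ is accepting if and only if $x^\omega$ is accepted from $q$. Every run switches between accepting and rejecting states fewer than $N$ times.*

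We now construct the canonical form for a nonconstant language.

**Trimming.** A state accepts some tree if and only if Eve wins the game on states in which she also chooses the labels. Indeed, each position is reached by at most one play consistent with a given strategy of hers, so the strategy defines a tree. Universality is dual. These finite games are solvable in polynomial time. We replace states with constant languages by true or false, simplify, and delete unreachable states. The resulting automaton is weak and is called *trim*.

In a trim automaton, a pair $(a,i)$ leads from $q$ to $q_i$ if $(q_i,i)$ occurs in $\delta(q,a)$. A sequence of pairs that can be followed in this way is a *trace*. An infinite trace is accepted if it visits $F$ infinitely often.

Each such move is realised by a step $c$ with $q\cdot c=q_i$. For this, choose accepted side trees in a conjunction and rejected ones in a disjunction. Hence every state recognises a residual. Conversely, by Lemma 1, every nonconstant residual is recognised by a state of any weak game automaton for the language.

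**Equivalence.** The *shape* of a transition consists of its connective and its set $I$. We claim that states $q,q'$ of trim automata have the same language if and only if the following hold.

1. They have the same finite traces, and after each of them the transitions have the same shape for every label.
2. They accept the same infinite traces.

If both conditions hold, the two acceptance games coincide on every tree. Conversely, suppose $[\![q]\!]=[\![q']\!]$ and consider the function $(t_1,\dots,t_k)\mapsto[\![q]\!](a(t_1,\dots,t_k))$. It depends exactly on the coordinates in $I$, and each nonconstant restriction to coordinate $i$ equals $[\![q_i]\!]$. It therefore determines the shape and the languages of the successors. Condition 1 follows by induction. The same steps then realise a trace from both states, and Lemma 1 gives condition 2.

Both conditions can be checked in polynomial time on the graph of state pairs reachable from $(q,q')$. No pair may have different shapes, and no pair on a cycle may have exactly one state in $F$.

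**Merging.** Now merge equivalent states. By the claim, the transitions are well defined, and each cycle $x$ of the quotient has a well-defined *value*, namely whether the trace $x^\omega$ is accepted.

Cycles $x,y$ in the same SCC of the quotient have the same value. Otherwise, connect them by traces $u,v$ and put $N=|Q|$. The run of $\mathcal A$ on $(x^Nuy^Nv)^\omega$ would contradict Lemma 2. We mark each SCC with the value of its cycles, and states on no cycle as rejecting.

On any infinite trace, $\mathcal A$ eventually traverses a cycle of its final SCC that projects to a cycle of the final SCC of the quotient. So the two automata accept the same traces, and have the same acceptance games.

**Theorem 3.** *Every nonconstant language of a weak game automaton has a minimal weak game automaton whose states are its nonconstant residuals. This automaton is unique up to renaming and the marks of states on no cycle. Minimisation and equivalence of weak game automata take polynomial time.*

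## 4 Our learning algorithm

In this section, the target $L$ is recognised by a weak deterministic automaton $\mathcal A=(Q,q_0,\delta,F)$ with the least possible number $n$ of states.

The learner keeps a finite set $P$ of regular trees and a set $S$ of contexts, which are the states of its hypothesis $\mathcal H$. We write $v(s,t)=L(s[t])$ for the result of a membership query, and put $v(\bot,t)=0$. Progress is made through local inconsistencies called *defects*. A parameter $N$ serves as a guess for $n+1$.

1. Ask an equivalence query for the empty language. If it fails with counterexample $p$, set $P=\{p\}$, $S=\{\Box\}$ and $N=2$.
2. Build $\mathcal H$ (Section 4.1), mark its SCCs (Section 4.2), and submit it. Stop if it is correct.
3. Analyse the counterexample (Section 4.3). Double $N$ and repeat the analysis until it finds a defect.
4. Use the defect to enlarge $P$ and $S$, and return to step 2.

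### 4.1 The transition learner

The *row* of a context $s$ is the function $v(s,\cdot)$ restricted to $P$. We keep the rows of $S$ nonzero and pairwise distinct, so $|S|\le n$ by Lemma 1. For each $s\in S$ we choose a *filler* $p(s)\in P$ with $v(s,p(s))=1$.

For $s\in S$ and $a\in\Sigma$, search $P^k$ for a tuple with $v(s,a(p_1,\dots,p_k))=1$. If there is none, $\delta_{\mathcal H}(s,a)$ is false. Otherwise let $c_i$ be the step obtained by replacing $p_i$ with the hole. The row of $sc_i$ is nonzero, and we add $sc_i$ to $S$ if this row is new. Set $\delta_{\mathcal H}(s,a)=(s_1,\dots,s_k)$, where $s_i\in S$ has the row of $sc_i$. The initial state is $\Box$.

In the second case, let $\delta(q_0\cdot s,a)=(q_1,\dots,q_k)$. Then $q_0\cdot sc_i=q_i$, so for all trees $t_1,\dots,t_k$,
$$v(s,a(t_1,\dots,t_k))=\bigwedge_i L(sc_i[t_i]).\tag{2}$$

**Definition 1.** A *defect* is a pair $(s,t)$ with $s\in S$ and $t=a(t_1,\dots,t_k)$ such that $v(s,t)$ differs from the value of $\delta_{\mathcal H}(s,a)$ under $(s_i,i)\mapsto v(s_i,t_i)$.

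**Refinement.** Given a defect, we add $t_1,\dots,t_k$ to $P$. There are two cases.

If $\delta_{\mathcal H}(s,a)=(s_1,\dots,s_k)$, then (2) gives an $i$ with $L(sc_i[t_i])\ne v(s_i,t_i)$. The row of $sc_i$ now differs from that of $s_i$. It already differed from all other rows of $S$, so we add $sc_i$.

If $\delta_{\mathcal H}(s,a)$ is false, then $v(s,t)=1$. So $\delta(q_0\cdot s,a)=(q_1,\dots,q_k)$, where each $q_i$ accepts $t_i$. Some $q_i$ rejects every tree in the old $P$, since otherwise the search would have found a tuple. Let $c$ be $t$ with $t_i$ replaced by the hole. The row of $sc$ is zero on the old $P$ and nonzero on the new one, so we add $sc$.

**Lemma 4.** *Every defect yields a new state, at the cost of adding $k$ trees to $P$.*

The hypothesis can also read steps. Let $c$ have label $a$ and its hole at child $i$. We put $s\circ c=s_i$ if $\delta_{\mathcal H}(s,a)=(s_1,\dots,s_k)$ and $v(s_j,t_j)=1$ for every side tree $t_j$. Otherwise $s\circ c=\bot$, and $\bot\circ c=\bot$.

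A *mismatch* is a triple $(s,C,t)$ with $v(s,C[t])\ne v(s\circ C,t)$. Given one, consider the values $v(s\circ C',C''[t])$ over all factorisations $C=C'C''$. The first and last differ, so binary search [15] finds two consecutive values that differ:
$$v(s',c[t'])\ne v(s'\circ c,t').$$
Here $s'\neq\bot$, and the right-hand side is the value of the transition in Definition 1. Hence $(s',c[t'])$ is a defect.

**Lemma 5.** *A defect can be computed from a mismatch in polynomial time.*

### 4.2 Acceptance marking

Using fillers as side trees, every path in the state graph of $\mathcal H$ is realised by a context. In each SCC that contains a cycle, we choose a state $s$ and a context $g$ that realises a simple cycle through $s$. We mark the whole SCC with $v(s,g^\omega)$. All other states are rejecting. Thus $\mathcal H$ is weak.

A *conflict* is a state $s'\in S$ together with a nonempty context $D$ such that $s'\circ D=s'$ and $v(s',D^\omega)$ differs from the mark of $s'$.

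To resolve it, let $s$ and $g$ be the choices made for the SCC of $s'$. Take contexts $U,W$ of at most $|S|$ steps with $s\circ U=s'$ and $s'\circ W=s$, and put $X=g^NUD^NW$. For $0\le j<N$, test whether
$$(s,\ X^j,\ g^\omega)\qquad\text{or}\qquad(s,\ X^jg^NU,\ D^\omega)$$
is a mismatch.

Suppose that $N\ge n+1$ and that all tests fail. Apply Lemma 2 to the wDBA of Lemma 1, which has at most $n+1$ reachable states. For each $j$, the state $q_0\cdot sX^jg^N$ is accepting exactly when $v(s,g^\omega)=1$. Likewise, $q_0\cdot sX^jg^NUD^N$ is accepting exactly when $v(s',D^\omega)=1$. These two values differ, so the run switches at least $N$ times. This contradicts Lemma 2.

**Lemma 6.** *If $N\ge n+1$, a defect can be computed from a conflict in time polynomial in $N$ and the size of the stored data and the conflict.*

### 4.3 Counterexample analysis

Let $t$ be a counterexample with graph $G$. Let $Z$ be the part of the product of $G$ and $\mathcal H$ that is reachable from the root and $\Box$. If $x$ has label $a$ and $\delta_{\mathcal H}(s,a)=(s_1,\dots,s_k)$, the $i$-th successor of the node $(x,s)$ is $(x_i,s_i)$, where $x_i$ is the $i$-th successor of $x$. We have $|Z|\le n\ell$.

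**Positive counterexamples.** Suppose that $t\in L$. We test $(s,t_x)$ for a defect at every node $(x,s)$ of $Z$. If there is none, induction from the root shows that $v(s,t_x)=1$ throughout $Z$ and that no transition used in $Z$ is false.

As $\mathcal H$ rejects $t$, some node $(x,s)$ with $s$ rejecting lies on a cycle of $Z$. Let $D$ be the context along a simple such cycle, with the subtrees of $t$ as side trees. Then $t_x=D^\omega$ and $s\circ D=s$. Since $v(s,t_x)=1$, this is a conflict.

**Negative counterexamples.** Suppose that $t\notin L$. Then $\mathcal H$ accepts $t$. So every position $u$ corresponds to a node $z_u=(x_u,s_u)$ of $Z$, and all cycles of $Z$ use accepting states.

It is not enough to descend repeatedly into a rejected subtree. Such a descent may follow an accepting branch forever, with rejected subtrees hanging off it. We therefore restrict the set of branches globally.

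For a prefix-closed set $\Pi$ of positions, let $t_\Pi$ be obtained from $t$ by replacing the subtree at each minimal position $u\notin\Pi$ with the filler $p(s_u)$. Put $B=N|Z|$, and assume $N\ge n+1$.

*Checking the fillers.* For $d=0,\dots,B$, we query $t_{\Pi_d}$, where $\Pi_d$ consists of the positions of length less than $d$. This tree needs at most $d|Z|$ graph nodes beyond those of the fillers.

Suppose that one of these trees is rejected. We walk down from its root, maintaining that the subtree $t'$ at the current position $u$ has $v(s_u,t')=0$. At each position of $\Pi_d$, either $(s_u,t')$ is a defect or some child also has value $0$. Fillers have value $1$, so the walk finds a defect.

Now suppose that all these trees are accepted. Let $q_u$ be the state that $\mathcal A$ reaches at position $u$ of $t$, or $\bot$ if it meets a false transition on the way. By determinism, $q_u$ depends only on the labels above $u$. For $|u|\le B$, the acceptance of $t_{\Pi_{|u|}}$ shows that
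$$q_u\ne\bot\quad\text{and}\quad q_u\text{ accepts }p(s_u).\tag{3}$$

The pairs $(z_u,q_u)$ form a graph $Y$ with at most $B$ nodes, whose edges are labelled by directions. Every node of $Y$ is reached by a position of length less than $B$. Hence (3) holds for *all* positions.

Call a branch *bad* if $q_u$ is eventually outside $F$ along it. By (3), the run of $\mathcal A$ on $t_\Pi$ exists and accepts every filler. Therefore
$$t_\Pi\notin L\iff\Pi\text{ contains all prefixes of some bad branch}.\tag{4}$$

*Finding a bad branch.* A *pattern* is an ultimately periodic word over $[k]\cup\{*\}$, where $*$ matches every direction. Let $\Pi$ be the set of positions that match a prefix of a given pattern. Then $t_\Pi$ has a graph of polynomial size, obtained from the product of $Z$ and the pattern. By (4), one query tells us whether a bad branch matches the pattern.

Call $y\in[k]^*$ *recurrent* if a bad branch matches $*^j(y\,{*}^{h})^\omega$ for some $0\le j\le B$ and $1\le h\le B$. This can be tested with $O(B^2)$ queries. Call an SCC of $Y$ *bad* if it contains a cycle and its states $q_u$ lie outside $F$. Since $\mathcal A$ is weak, an SCC of $Y$ never mixes states inside and outside $F$.

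We claim that $y$ is recurrent if and only if it labels a path inside a bad SCC. A bad branch eventually stays in a bad SCC, which proves one direction. Conversely, given such a path, we can reach its start in at most $B$ moves. We can also return from its end to its start by a nonempty path of at most $B$ moves. Repeating this cycle gives the required branch.

As $t\notin L$, (4) shows that the empty word is recurrent. By the claim, every recurrent word has a recurrent extension by one direction. We can thus construct a recurrent word $y$ of length $B$.

Its path in $Y$ repeats a node, so some nonempty factor $y'$ of $y$ labels a cycle in a bad SCC. Hence a bad branch matches $*^jy'^{\,\omega}$ for some $j\le B$. We find such a pair $(j,y')$ by trying all of them. We then replace the $j$ stars by directions, one at a time, keeping a bad branch that matches. The result is a bad branch $u\,y'^{\,\omega}$.

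*Using the branch.* Unroll $y'$ at most $|Z|$ times into the prefix and at most $|Z|$ times into the period, so that the period is a cycle of $Z$. Let $\Pi$ be the set of prefixes of the branch. Then $t_\Pi=U[D^\omega]$ for contexts $U,D$ whose side trees are fillers. Moreover, $\Box\circ U=s$ and $s\circ D=s$ for an accepting state $s$.

By (4), $U[D^\omega]\notin L$. If $v(s,D^\omega)=1$, then $(\Box,U,D^\omega)$ is a mismatch. Otherwise $s$ and $D$ form a conflict.

Lemmas 5 and 6 now complete all cases.

**Lemma 7.** *If $N\ge n+1$, the analysis of any counterexample finds a defect.*

### 4.4 Correctness and complexity

For smaller $N$, one of the searches above may fail. This does no harm, because all searches are polynomially bounded and a proposed defect can be verified by queries. By Lemma 7, $N$ never exceeds $2(n+1)$.

By Lemma 4, the hypotheses submitted in step 2 have strictly increasing numbers of states, and none has more than $n$. So there are at most $n+1$ equivalence queries, including the initial one. The last hypothesis is correct and has at most $n$ states, so it is minimal.

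We have $|P|\le1+kn$, and each context in $S$ has fewer than $n$ steps. Building a hypothesis therefore takes polynomially many queries for fixed $k$.

It remains to bound the sizes of the trees. We keep them in one shared graph. Analysing a counterexample creates a number of nodes polynomial in $n$ and $\ell$. This number does not depend on the sizes of the trees already in $P$, which are only pointed to. Sizes thus grow additively over at most $n$ rounds.

**Theorem 8.** *Weak deterministic tree automata are learnable in polynomial time. The learner asks at most $n+1$ equivalence queries, uses weak deterministic automata with at most $n$ states as hypotheses, and returns a minimal one.*

The trees of [4] have labels on edges, and can be read as trees over $\Sigma^k$. The language derived from an $n$-state wDBA is recognised by a weak deterministic automaton with $n$ states [4, Lemma 3.1], so Theorem 8 covers it.

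The theorem also covers weak game automata that use only one of the two connectives. A conjunction over some of the children is completed using a state that accepts everything. Disjunctions are handled by learning the complement.

## 5 Lower bounds for weak game automata

We now allow both connectives. Throughout this section, $k=2$ and $\Sigma=\{a,b\}$.

Both lower bounds use a *waiting gadget* for a password $w\in\{1,2\}^m$. The gadget ignores labels, cuts the sequence of directions into blocks of length $m$, and exits after the first block equal to $w$. It has $2m-1$ states, which record the position in the block and whether the block matches so far.

Adam's gadget uses conjunctions over both children and has its states in $F$. Eve's gadget uses disjunctions and has its states outside $F$. In either case, the owner chooses the path and loses if the gadget never exits.

### 5.1 Game automata as hypotheses

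Let $\mathcal A_w$ consist of Adam's gadget followed by one rejecting state $e$, with $\delta(e,a)=\text{true}$ and $\delta(e,b)=(e,1)\vee(e,2)$. This is a weak game automaton with $2m$ states. Once Adam has played the password, Eve must find an $a$.

Let $K$ be the set of trees in which every subtree contains an $a$. Every $\mathcal A_w$ accepts all of $K$. Now take a graph with $s$ nodes whose tree is not in $K$. A path of length less than $s$ leads to a subtree labelled only by $b$. Extend this path to a whole number of blocks, of which there are at most $s$. If none of them is $w$, Adam wins by following the path and then playing $w$. Consequently,
$$\text{on a graph with }s\text{ nodes, }\mathcal A_w\text{ agrees with }K\text{ for all but at most }s\text{ passwords}.\tag{5}$$

We next show that no game automaton imitates $K$ on small graphs. Suppose that a parity game automaton $\mathcal H$ with $s$ states agrees with $K$ on all graphs with at most $s+2$ nodes. Let $\alpha$ and $\beta$ be the trees labelled only by $a$ and only by $b$.

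Call a state $q$ *exposed at depth $j$* if it recognises the residual of $\mathcal H$ by a context $C$ made of $j$ steps of the forms $b(\Box,\alpha)$ and $b(\alpha,\Box)$. Such a context satisfies $K(C[t])=K(t)$. The initial state is exposed at depth $0$.

If $q$ is exposed at depth $j<s$, then it accepts $b(\alpha,\alpha)$ and rejects $b(\alpha,\beta)$ and $b(\beta,\alpha)$. This is because plugging these trees into $C$ gives graphs with at most $s+2$ nodes. By (1), $\delta_{\mathcal H}(q,b)$ must be a conjunction over both children, and both successors accept $\alpha$. Hence both successors are exposed at depth $j+1$.

It follows that only Adam moves in the game on $\beta$. Since $\beta\notin K$, he wins, and he can do so along a simple lasso of at most $s$ states. Label the corresponding branch by $b$ and attach $\alpha$ everywhere else. This tree has a graph with at most $s+1$ nodes. It belongs to $K$, but $\mathcal H$ rejects it, which is a contradiction.

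**Lemma 9.** *Every parity game automaton with $s$ states differs from $K$ on a graph with at most $s+2$ nodes.*

Let the size of a query be its number of nodes or states. Run a learner against a teacher who answers membership queries according to $K$ and refutes every hypothesis using Lemma 9. By (5), the reply to a query of size $s$ is wrong for at most $s+2\le3s$ passwords.

After queries of total size $T$, all replies are therefore correct for at least $2^m-3T$ of the automata $\mathcal A_w$, and the learner has not succeeded. As the teacher for $\mathcal A_w$, take one who gives these replies for as long as they are correct. Fixing the learner's random choices and averaging gives the following theorem.

**Theorem 10.** *Consider a possibly randomised learner whose hypotheses are parity game automata and whose queries have total size at most $T$. For uniformly random $w$ and suitable teachers, it learns the $2m$-state weak game automaton $\mathcal A_w$ with probability at most $3T/2^m$.*

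The counterexamples supplied by Lemma 9 are barely larger than the hypotheses. So no polynomial-time learner can use game automata of size polynomial in $n$ as hypotheses. This holds even though a play of $\mathcal A_w$ passes from Adam's control to Eve's only once.

### 5.2 Arbitrary hypotheses

A learner could escape Theorem 10 by using hypotheses that express $K$. We now exclude every hypothesis class that is *efficiently evaluable*, meaning that membership of a graph in a given hypothesis is decidable in polynomial time. Weak alternating automata are one such class.

**Hiding a circuit.** Let $\varphi$ be a monotone circuit with binary gates and inputs $x_1,\dots,x_r$. The automaton $\mathcal A_{\varphi,w}$ has four phases.

1. It runs Adam's waiting gadget for $w$.
2. It runs Eve's waiting gadget for $w$, and then enters the output gate of $\varphi$.
3. A gate $g=g_1\wedge g_2$ has the transition $(g_1,1)\wedge(g_2,2)$ for both labels. Disjunctive gates are treated dually.
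4. At input $x_i$, Eve chooses a path and wins as soon as its labels contain the factor $ab^ia$. The automaton tracks this with a deterministic pattern matcher of $O(i)$ states.

Only the states of phase 1 are in $F$, and no later phase returns to them. So $\mathcal A_{\varphi,w}$ is a weak game automaton with $O(m+|\varphi|+r^2)$ states.

A *bottom SCC* of a graph $G$ is an SCC that no edge leaves. For a bottom SCC $E$, define $x^E\in\{0,1\}^r$ by setting $x^E_i=1$ if and only if some path in $E$ is labelled $ab^ia$. This vector is computable in polynomial time. Put
$$\Phi(G)=\bigwedge_{E\text{ a bottom SCC of }G}\varphi(x^E).$$
The value $\Phi(G)$ does not involve the password. We show that it is almost always the answer of the automaton.

From any node of $E$, Eve wins in the state for input $x_i$ exactly when $x_i^E=1$. A play cannot leave $E$. By (1) and induction over the circuit, she wins in gate $g$ at any node of $E$ exactly when $g(x^E)=1$.

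Let $G$ have $s$ nodes. Fix a shortest path from the root into each bottom SCC, and a shortest path from each node into some bottom SCC. Extend each path to a whole number of blocks. There are at most $2s$ paths with at most $s$ blocks each. Suppose that $w$ is none of these blocks.

If $\varphi(x^E)=0$ for some $E$, Adam follows the fixed path into $E$ and plays $w$. Eve then either waits forever or reaches the output gate inside $E$. She loses in both cases.

If $\varphi(x^E)=1$ for all $E$, Adam either waits forever and loses, or exits his gadget at some node. Eve follows the fixed path from that node into a bottom SCC, plays $w$, and wins at the output gate.

If $G$ is strongly connected, all the fixed paths are empty and no password is excluded.

**Lemma 11.** *For a graph $G$ with $s$ nodes and all but at most $2s^2$ passwords $w$, the automaton $\mathcal A_{\varphi,w}$ accepts $G$ if and only if $\Phi(G)=1$. For strongly connected $G$, this holds for every $w$.*

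Every $x\in\{0,1\}^r$ is realised by a graph $G_x$ with $O(r^2)$ nodes. It is a single cycle labelled $a\prod_{i:x_i=1}(b^ia)$, in which both successors of each node are the next node of the cycle. By Lemma 11, $\mathcal A_{\varphi,w}$ accepts $G_x$ exactly when $\varphi(x)=1$.

**Removing monotonicity.** For any $f:\{0,1\}^\kappa\to\{0,1\}$, define a function on pairs $z,z'\in\{0,1\}^\kappa$ by
$$\varphi_f(z,z')=\begin{cases}1&\text{if }z_i=z'_i=1\text{ for some }i,\\ f(z)&\text{if }z'=\bar z,\\ 0&\text{otherwise.}\end{cases}$$
One call to $f$ suffices to evaluate $\varphi_f$.

Given a circuit for $f$, push its negations to the inputs and replace each $\neg z_i$ by $z_i'$. This gives a monotone circuit $f^+$ of at most twice the size. Then
$$\varphi_f=\bigvee_i(z_i\wedge z_i')\ \vee\ \Big(f^+\wedge\bigwedge_i(z_i\vee z'_i)\Big),$$
so $\varphi_f$ has a monotone circuit that is only linearly larger.

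**The reduction.** We use the following result [8, 9]. If one-way functions exist, there is a family of keyed functions $f:\{0,1\}^\kappa\to\{0,1\}$, computable in polynomial time, that is *pseudorandom*. That is, no randomised polynomial-time algorithm with oracle access distinguishes a function with a random key from a uniformly random function with non-negligible advantage.

Suppose that a polynomial-time learner with efficiently evaluable hypotheses succeeds with probability at least $2/3$. Set $m=\kappa$. For functions $f$ in the family, the automata $\mathcal A_{\varphi_f,w}$ and the graphs $G_{(z,\bar z)}$ have size polynomial in $\kappa$. Let $T$ be the resulting polynomial bound on the learner's time.

Given an oracle $f$, a distinguisher runs the learner for at most $T$ steps, as follows.

- It answers a membership query $G$ with $\Phi(G)$, computed for $\varphi_f$. This takes at most $T$ oracle calls.
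- For an equivalence query, it draws $\kappa$ uniform strings $z$ and compares the hypothesis on $G_{(z,\bar z)}$ with $f(z)$. If they agree every time, it outputs $1$ and stops. Otherwise it returns a graph on which they disagree.

If time runs out, it outputs $0$.

Suppose first that $f$ is uniformly random. There are polynomially many oracle calls, so with overwhelming probability every test string is new when it is drawn. A hypothesis then passes all its tests with probability $2^{-\kappa}$. Hence the output is $1$ with negligible probability.

Now let $f$ belong to the family, and choose $w$ uniformly at random. The simulation never uses $w$. By Lemma 11, with probability at least $1-2T^3/2^\kappa$, all its membership answers are correct for $\mathcal A_{\varphi_f,w}$. Its counterexamples are always correct, because the graphs $G_{(z,\bar z)}$ are strongly connected.

Up to this negligible error, the learner therefore faces a legitimate teacher until the simulation stops. With probability at least $2/3-o(1)$, it either submits a correct hypothesis within $T$ steps or passes the tests earlier. In both cases the output is $1$. This contradicts pseudorandomness.

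**Theorem 12.** *If one-way functions exist, then no randomised polynomial-time algorithm learns weak game automata from membership and equivalence queries with any efficiently evaluable hypothesis class. This holds already for binary trees over two letters.*

By Theorem 3, the number of states is the number of nonconstant residuals. So Theorem 12 also excludes learning these languages in time polynomial in their number of residuals.

## 6 Conclusion

We have classified weak game automata on infinite trees by the connectives they use. With one connective, they are learnable in polynomial time, and the linear number of equivalence queries known for words [1] carries over. With both, they keep a canonical minimal form and polynomial-time minimisation, but learning them would break every pseudorandom function.

Residuals thus tell a learner what to look for, but they do not guarantee that a counterexample helps to find it. For deterministic automata, every counterexample can be reduced to a single branch. For game automata, queries may be unable to separate its branches at all.

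We have not optimised the number of membership queries, which is polynomial but well above the quadratic bound for words. Our algorithm also relies on weakness, both for marking and for finding a bad branch. It leaves open the case of deterministic tree automata with Büchi or parity acceptance.
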